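# The Noise Floor of Optimizers That Erase Their State

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient optimizers such as GaLore Unbiased with Muon (GUM) erase their state every $K$ steps. GUM's dimension-free $T^{-1/4}$ rate is proved with $K\asymp\sqrt T$. With $K$ fixed, it can stall at a gradient nuclear norm of order $\sigma/\sqrt K$, where $\sigma$ is the noise level. This paper asks how far any redesign can lower that floor.

We consider all optimizers whose updates depend only on the last $K$ stochastic gradients, the step counter, the scalar problem parameters and a random seed. Under the assumptions used to analyze GUM, each of them has error
$$\Omega\Big(\min\Big\{\sqrt{L\Delta},\ \sigma\big/\sqrt{K\min\{K,\log T\}}\Big\}\Big)$$
on a convex problem of dimension $O(T^5)$. GUM's period is therefore necessary for its dimension-free rate, up to a logarithm.

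If the noise is bounded on both its row and column sides, the floor $\sigma/\sqrt K$ can be beaten almost quadratically. On $m\times n$ matrices, an extrapolated version of GUM with constant sampling probability reaches $O(\sigma\log\log(mK)/K)$, in time exponential in $K$. Under this two-sided condition, for fixed $L,\Delta,\sigma$, our bounds agree up to $O(\log\log m)$ whenever $2\le K\le T^{1/3}$ and $T^5\lesssim m\le\exp(T^{1/10})$.

## 1 Introduction

Optimizer states take up much of the memory used to train large language models. GaLore (Zhao et al., 2024) shrinks them by projecting each gradient onto a few singular directions, but the projection can prevent convergence (He et al., 2024).

GUM (Pan et al., 2025) repairs this by sampling. In each period of $K$ steps, a layer runs Muon (Jordan et al., 2024) on the complement of the GaLore subspace with probability $q$, and on the subspace otherwise. The state is then erased, so that other layers can use the memory. For constant $q$, GUM recovers Muon's dimension-free $O(T^{-1/4})$ rate.

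That guarantee, however, takes $K$ of order $\sqrt T$, whereas the reported experiments use $K$ between 50 and 200. For fixed $K$ the analysis leaves a term $\sigma/\sqrt K$. Pan et al. also give a general paradigm with an arbitrary base optimizer and projector. One might hope that some member of it, perhaps using clipping or a learned preconditioner, removes this term. We show that none does with a dimension-free guarantee, although the term can be reduced. Our contributions are as follows.

- **A lower bound for all optimizers that forget.** In dimension $\Omega(T^5)$, every $K$-memory optimizer (Definition 1) has a floor of order $\sigma/\sqrt{K\min\{K,\log T\}}$, capped at $\sqrt{L\Delta}$. State size, computation and step length are unrestricted.
- **An algorithm below Muon's floor.** Under a two-sided noise bound, **GUM** with an e**X**trapolated sign (**GUM-X**) has floor $O(\sigma\log\log(mK)/K)$ for constant $q$. GUM itself has floor $\Omega(\sigma/\sqrt K)$, with the same cap, on this class.
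- **A nearly exact tradeoff.** GUM-X can trade its floor against running time. In the range stated in the abstract, this matches the lower bound up to $\log\log m$ on the two-sided class.

## 2 Related Work

**Optimizers with Periodic Resets.** GUM takes its layerwise sampling from LISA (Pan et al., 2024). The multi-stage projected Muon of Yang et al. (2026) also resets its momentum, and its analysis also uses stages of length $\sqrt T$. These works prove upper bounds for particular methods and leave open whether long periods are needed.

**Lower Bounds.** Arjevani et al. (2023) establish the $T^{-1/4}$ barrier for unrestricted algorithms. We borrow their device of revealing part of a gradient only on a rare event. Hübler et al. (2026) and Zhang and Lin (2026) give oracle lower bounds in Muon's geometry under scalar moment assumptions. Closest to our setting, Tao et al. (2026) determine the complexities of Muon, SGD and momentum SGD under Assumptions 1–3 below. None of these results addresses all optimizers with a limited state lifetime. Our Proposition 1 adapts the familiar skewed-noise counterexample for sign methods (Karimireddy et al., 2019).

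**Polynomial Methods.** Kothari and O'Donnell (2023) estimate a scalar mean to accuracy $\sigma/k$ with $O(k)$ quantum queries, by alternating a reflection and a Cayley transform. The operator $RU$ in Appendix A is a matrix version of theirs. As in the polynomial method of Beals et al. (2001), its powers yield low-degree polynomials in the input distribution, which we estimate from ordinary samples. Our rescaling of the noise is modeled on Boolean convolution (Speicher and Woroudi, 1997). The hard instance combines moment matching, as in Wu and Yang (2019), with a cascade of scales resembling the two-envelope paradox (Broome, 1995).

## 3 Algorithm

### 3.1 Optimizers That Forget

We minimize $f$ over $\mathbb R^{m\times n}$, $m\le n$, starting from $W_0=0$. Step $t$ receives a fresh stochastic gradient $G_t$ at $W_t$.

**Definition 1.** A *$K$-memory optimizer* has the form
$$W_{t+1}=W_t+D_t\big(\omega;\,G_{\max\{0,t-K+1\}},\dots,G_t\big).$$
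Here $\omega$ is a random seed shared by all steps. The $D_t$ are arbitrary measurable maps, which may depend on $m,n,K,T$ and on the scalars $L,\Delta,\sigma$ of Section 4.

The class contains GUM with period $K$. It also contains Algorithm 3 of Pan et al. (2025), for any base optimizer and projector computed from the current period's gradients and the seed. The update may not read $W_t$, since it could otherwise store its state in the digits of the weights.

### 3.2 GUM with an Extrapolated Sign

No estimator can locate a mean more accurately than $\sigma/\sqrt k$ from $k$ samples in the worst case. An optimizer needs less: its step only has to point downhill *on average*. We build a statistic whose expectation behaves like the matrix sign of a batch of nearly $k^2$ samples.

Fix an order $k\ge1$ and a noise level $v>0$. Set
$$\Lambda=\log(3mk),\qquad d=\min\Big\{1,\frac{\log(4\Lambda)}{2k}\Big\},\qquad w=\frac{1-d}{1+d}.$$
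For a matrix $G$ and $s>0$, define
$$\widehat G=\begin{pmatrix}0&G\\-G^\top&0\end{pmatrix},\qquad U_s(G)=(sI+\widehat G)(sI-\widehat G)^{-1}.$$
The matrix $U_s(G)$ is orthogonal because $\widehat G$ is skew-symmetric. For $1\le j\le k$, let
$$M_j(s)=\sum_{l=1}^{j}\ \sum_{\substack{j_1+\dots+j_l=j\\ j_1,\dots,j_l\ge1}}2^{l-1}(-1)^{j-l}\,U_s(G_1)^{j_1}\cdots U_s(G_l)^{j_l}.$$
Writing $[\cdot]_{12}$ for the upper right block and taking $0^0=1$, the extrapolated sign is
$$\operatorname{xsign}(G_1,\dots,G_k)=\frac{1-w^2}{\pi}\sum_{j=1}^kw^{j-1}\int_{v/(3mkd)}^{v/d}[M_j(s)]_{12}\,\frac{ds}{s}+\frac{2G_1}{v}.\tag{1}$$

> **Algorithm 1: GUM-X**
>
> **Input:** horizon $T\ge K\ge2$, rank $1\le r<m$, probability $q\in(0,1)$, order $1\le k\le K-1$.
>
> Set $\tau=\lfloor T/K\rfloor$, $b=\lfloor(K-1)/k\rfloor$, $v=\sigma/\sqrt b+\sqrt{L\Delta/\tau}$ and $\eta=\sqrt{\Delta/(L\tau)}\,/\,(2\cdot3^k\Lambda)$.
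>
> In each of the $\tau$ periods, hold $W$ fixed until the last step, and do the following.
> 1. Let $P$ contain the top $r$ left singular vectors of one stochastic gradient. Let $P_\perp$ complete it to an orthogonal matrix.
> 2. Take $Q=P_\perp$ with probability $q$, and $Q=P$ otherwise.
> 3. Draw $k$ fresh batches of $b$ gradients. Let $G_i$ be $Q^\top$ times the mean of batch $i$.
> 4. Set $W\leftarrow W-\eta\,Q\operatorname{xsign}(G_1,\dots,G_k)$ and erase all state.

GUM-X is a $K$-memory optimizer. Its analysis rests on the following inequality.

**Lemma 1 (Expected descent).** *Let $G$ be a random matrix with at most $m$ rows, mean $g$ and noise $N=G-g$. Suppose that $\operatorname{tr}\sqrt{\mathbb E NN^\top}\le v$ and $\operatorname{tr}\sqrt{\mathbb E N^\top N}\le v$. For independent copies $G_1,\dots,G_k$, the matrix $X=\operatorname{xsign}(G_1,\dots,G_k)$ satisfies*
$$\langle g,\mathbb EX\rangle\ge\frac34\|g\|_*+\frac{\|g\|_F^2}{v}-3dv,\qquad\|X\|_{\rm op}\le\frac{3^k\Lambda}{6}+\frac{2\|G_1\|_F}{v}.$$

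The error $dv$ is of order $v/k$, up to an iterated logarithm. Orthogonalizing the mean of the same samples gives an error of order $v/\sqrt k$.

## 4 Convergence Analysis of GUM-X

Throughout, $L,\Delta,\sigma>0$, and $c,C$ denote positive absolute constants. The first three assumptions are those of Pan et al. (2025).

**Assumption 1 (Lower bounded).** $f(W_0)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 2 (Smoothness).** $\|\nabla f(W)-\nabla f(W')\|_*\le L\|W-W'\|_{\rm op}$ for all $W,W'$.

**Assumption 3 (Gradient noise).** There is a matrix $V$ with $\|V\|_*\le\sigma$ such that, at every $W$, the noise $N=G(W)-\nabla f(W)$ has $\mathbb EN=0$ and $\mathbb ENN^\top\preceq VV^\top$.

**Assumption 4 (Transposed noise).** At every $W$, $\operatorname{tr}\sqrt{\mathbb EN^\top N}\le\sigma$.

As in GUM, the optimizer may know $\sigma$ but is not given $V$. Assumption 4 is an additional condition, needed only for our upper bound. It follows from Assumption 3 when the noise is diagonal or symmetric.

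**Theorem 1 (Non-convex convergence).** *Under Assumptions 1–4, with $\alpha=\min\{q,1-q\}$, Algorithm 1 satisfies*
$$\min_{0\le t\le T}\mathbb E\|\nabla f(W_t)\|_*\le\frac C\alpha\left(\frac{\sigma\log(4\Lambda)}{\sqrt{Kk}}+3^k\Lambda\sqrt{\frac{KL\Delta}{T}}\right).$$

The proof is in Appendix A. With $k=K-1$ and $T\to\infty$, the bound tends to $O(\sigma\log\log(mK)/(\alpha K))$. Smaller orders reach a higher floor sooner. The next section shows that both the floor and the exponential factor reflect real obstacles.

## 5 Lower Bounds

We first check that GUM itself cannot achieve this improvement.

**Proposition 1 (The floor of GUM).** *For every $K$, there is a convex instance satisfying Assumptions 1–4 with the following property. For any rank, sampling probability, momentum parameter and constant step size, GUM with period $K$ and exact orthogonalization has*
$$\|\nabla f(W_t)\|_*=\min\{\sqrt{L\Delta},\ \sigma/\sqrt{32K}\}\quad\text{for all }t$$
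*with probability at least $6/7$.*

Our main lower bound applies to every update rule in Definition 1.

**Theorem 2 (The floor of every $K$-memory optimizer).** *Let $K\ge1$, $T\ge3$ and $n\ge m\ge CT^5$. For every $K$-memory optimizer, there is a convex instance satisfying Assumptions 1–4 on which, with probability at least $0.9$, every $0\le t\le T$ has*
$$\|\nabla f(W_t)\|_*\ge c\min\left\{\sqrt{L\Delta},\ \frac{\sigma}{\sqrt{K\min\{K,\log T\}}}\right\}\quad\text{and}\quad f(W_t)-f^*\ge\frac\Delta2.$$

The proof is in Appendix B and has three steps.

1. We construct a prior on scalar gradient distributions under which the gradient has posterior mean exactly zero, given a typical window of $2K-1$ samples.
2. We place independent copies on the diagonal. A resampling argument shows that every iterate is nearly orthogonal to the resulting gradient, however long the steps are.
3. A small convex penalty outweighs the remaining correlation. The oracle reveals this penalty so rarely that the optimizer is unlikely ever to see it.

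**Corollary 1.** *Let $L=\Delta=\sigma=1$ and $T\ge3$, and measure error by $\min_{t\le T}\mathbb E\|\nabla f(W_t)\|_*$.*

*(a) If $K$-memory optimizers guarantee error at most $C_0T^{-1/4}$ in every dimension under Assumptions 1–3, then $K\ge c\sqrt T/(C_0^2\log T)$.*

*(b) Let $2\le K\le T^{1/3}$ and $CT^5\le m\le\exp(T^{1/10})$. The best worst-case error $\varepsilon^*$ of a $K$-memory optimizer under Assumptions 1–4 satisfies*
$$\frac{c}{\sqrt{K\min\{K,\log T\}}}\le\varepsilon^*\le\frac{C\log\log m}{\sqrt{K\min\{K,\log T\}}}.$$

*Proof.* Part (a) and the lower bound in (b) follow from Theorem 2. For the upper bound, apply Theorem 1 with $q=1/2$ and $k=\min\{K-1,\lceil(\log_3T)/20\rceil\}$. Then $k\asymp\min\{K,\log T\}$ and $\Lambda=O(\log m)$. The second term is $O(T^{1/20+1/10-1/6}/\sqrt K)=O(T^{-1/60}/\sqrt K)$, which the first term absorbs. ∎

Theorem 2 also shows that accuracy $\varepsilon<c\sqrt{L\Delta}$ requires either $T\ge cm^{1/5}$ or $T\ge\exp(c\sigma^2/(K\varepsilon^2))$. A dimension-dependent alternative must appear, because plain SGD has $K=1$ and eventually converges in each fixed dimension.

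## 6 Conclusions

Erasing the optimizer state imposes a noise floor in high dimension, whatever the projector or base optimizer. The period chosen in the analysis of GUM is necessary for its dimension-free rate, up to a logarithm. Under two-sided noise bounds, extrapolation lowers the floor from $\sigma/\sqrt K$ to nearly $\sigma/K$, and in high dimension the exponential cost of doing so is unavoidable.

## A Proofs of Sections 3 and 4

### A.1 Proof of Lemma 1

We may assume that $G$ has a finitely supported law $\mu$. Indeed, its conditional expectations along increasing finite partitions that generate its σ-field converge to $G$ almost surely. They keep the mean and do not increase either covariance. The integral part of (1) is bounded and continuous, so the inequality passes to the limit.

We work on the finite-dimensional space $\mathcal H=L^2(\mu;\mathbb R^{m'+n})$, where $m'\le m$ is the number of rows. Let $\iota$ embed vectors as constant functions, so that $\iota^*$ is the expectation. Let $\mathbf G$ be multiplication by $\widehat G$, and set
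$$\Pi=\iota\iota^*,\qquad R=2\Pi-I,\qquad D=\Pi+d(I-\Pi),\qquad A=D\mathbf GD.$$
The operator $A$ is skew-adjoint, and it is off-diagonal with respect to the splitting $\mathbb R^{m'}\oplus\mathbb R^n$. With $t_0=v/(3mk)$ and $t_1=v$, define
$$S=\frac2\pi\int_{t_0}^{t_1}A(t^2+A^*A)^{-1}\,dt.$$
Then $\|S\|_{\rm op}\le1$, and $\iota^*S\iota=\widehat\Phi$ for some $m'\times n$ matrix $\Phi$. We first show that $\Phi$ is a good direction, and then that (1) estimates it.

**Lemma 2 (Trace inequality).** $\langle g,\Phi\rangle\ge\|g\|_*-\|g\|_F^2/v-3dv$.

*Proof.* We have $A\iota=\iota\widehat g+d\mathcal N$, where $\mathcal N=(I-\Pi)\mathbf G\iota$ and
$$\mathcal N^*\mathcal N=\operatorname{diag}(\mathbb ENN^\top,\ \mathbb EN^\top N).$$
Thus $\|\mathcal N\|_*\le2v$ and $\|\mathcal N\|_F^2\le2v^2$. It follows that
$$2\langle g,\Phi\rangle=\operatorname{tr}(\iota^*S^*\iota\widehat g)\ge\operatorname{tr}(\iota^*S^*A\iota)-2dv.\tag{2}$$
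Here $S^*A=|A|\varphi(|A|)$, where for $x>0$
$$\varphi(x)=1-\tfrac2\pi\big(\arctan(x/t_1)+\arctan(t_0/x)\big)\ge0.$$
Since $\arctan y\le y$, we have $x\varphi(x)\ge(x-t_0)_+-x^2/t_1$.

Let $E$ project onto the range of $\widehat g$, which has dimension at most $2m$. Because $A$ is normal, $A=|A|^{1/2}O|A|^{1/2}$ for a contraction $O$. Hölder's inequality therefore gives
$$2\|g\|_*=\|E\iota^*A\iota E\|_*\le\operatorname{tr}(E\iota^*|A|\iota E).$$
Hence
$$\operatorname{tr}\big(\iota^*(|A|-t_0)_+\iota\big)\ge\operatorname{tr}\big(E\iota^*(|A|-t_0)\iota E\big)\ge2\|g\|_*-2mt_0.$$
Also $\operatorname{tr}(\iota^*|A|^2\iota)=\|A\iota\|_F^2\le2\|g\|_F^2+2d^2v^2$. Substitute these bounds into (2), and use $mt_0\le dv$ and $d\le1$. ∎

**Lemma 3 (Power series).** *Let $U=(s+\mathbf G)(s-\mathbf G)^{-1}$. Then*
$$\Phi=\frac{1-w^2}{\pi}\sum_{j\ge1}w^{j-1}\int_{t_0/d}^{t_1/d}[\iota^*(RU)^j\iota]_{12}\,\frac{ds}{s}.$$

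*Proof.* We have $(t-A)^{-1}=(t+A)(t^2+A^*A)^{-1}$, and $A^*A$ is block diagonal. Therefore
$$\Phi=\frac2\pi\int_{t_0}^{t_1}[\iota^*(t-A)^{-1}\iota]_{12}\,dt.$$
Put $t=s\cdot d$. Since $D\iota=\iota$, we have $\iota^*(t-A)^{-1}\iota=\iota^*(tD^{-2}-\mathbf G)^{-1}\iota$. Checking the two eigenspaces of $R$ shows that $tD^{-2}=s(I+wR)^{-1}(I-wR)$. Consequently
$$(I+wR)(tD^{-2}-\mathbf G)=(I-wRU)(s-\mathbf G).$$
Now use $(s-\mathbf G)^{-1}=(I+U)/(2s)$ and $R\iota=\iota$ to get
$$\begin{aligned}\iota^*(t-A)^{-1}\iota&=\frac{1+w}{2s}\,\iota^*(I+RU)(I-wRU)^{-1}\iota\\&=\frac{1+w}{2s}\Big(I+(1+w)\sum_{j\ge1}w^{j-1}\iota^*(RU)^j\iota\Big).\end{aligned}$$
The series converges uniformly because $RU$ is orthogonal and $w<1$. Integrate, noting that $d\cdot(1+w)^2=1-w^2$. ∎

*Proof of Lemma 1.* In $\iota^*(RU)^j\iota=\iota^*U(RU)^{j-1}\iota$, expand each $R$ as $2\iota\iota^*-I$. Since $\iota^*U^a\iota=\mathbb E[U_s(G)^a]$ and the samples are independent, this gives $\iota^*(RU)^j\iota=\mathbb EM_j(s)$.

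Thus $\mathbb EX-2g/v$ consists of the first $k$ terms of the series in Lemma 3. Each integral there has operator norm at most $\log(t_1/t_0)=\Lambda$, so
$$\|\mathbb EX-2g/v-\Phi\|_{\rm op}\le\Lambda w^k\le\tfrac14.$$
The last step uses $w\le e^{-2d}$ when $d<1$, and $w=0$ when $d=1$. Lemma 2 now gives the first claim.

The coefficients of $M_j(s)$ have absolute values summing to $3^{j-1}$. The integral part of (1) therefore has operator norm at most $3^k\Lambda/(2\pi)$, which gives the second claim. ∎

### A.2 Proof of Theorem 1

Write $H=3^k\Lambda\ge3$ and $\rho=\sqrt{L\Delta/\tau}$. Fix a period, and condition on its starting point $W$ and on $Q$. The projected batch means satisfy the hypotheses of Lemma 1 with $g=Q^\top\nabla f(W)$. In particular $\mathbb E\|G_1\|_F^2\le\|g\|_F^2+v^2$, so
$$\tfrac12\mathbb E\|X\|_{\rm op}^2\le H^2/36+4+4\|g\|_F^2/v^2\le H^2+4\|g\|_F^2/v^2.$$
Since $L\eta\le v/4$, smoothness and Lemma 1 yield
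$$\mathbb Ef(W-\eta QX)\le f(W)-\tfrac34\eta\|Q^\top\nabla f(W)\|_*+3\eta dv+L\eta^2H^2.$$
As observed by Pan et al. (2025), $\|P^\top Z\|_*+\|P_\perp^\top Z\|_*\ge\|Z\|_*$ for every $Z$. This is the triangle inequality applied to $Z=PP^\top Z+P_\perp P_\perp^\top Z$. Averaging over $Q$ and summing over periods gives
$$\frac{3\alpha}{4\tau}\sum_{t<\tau}\mathbb E\|\nabla f(W_{tK})\|_*\le\frac{\Delta}{\eta\tau}+L\eta H^2+3dv\le4H\rho+\frac{3d\sigma}{\sqrt b}.$$
The theorem follows from $\tau\ge T/(2K)$, $b\ge K/(4k)$ and $d\le\log(4\Lambda)/(2k)$. ∎

## B Proofs of Section 5

Auxiliary notation in this appendix is independent of Section 3.2 and Appendix A. Define $\Psi(x)=x$ for $x\ge-\Delta/2$, and continue it by $\Psi'(x)=(3/2+x/\Delta)_+$ for $x\le-\Delta/2$. This function is convex and nondecreasing, has minimum $-\Delta$, and has a $(1/\Delta)$-Lipschitz derivative bounded by 1.

### B.1 Proof of Proposition 1

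Let $\gamma=\min\{\sqrt{L\Delta},\sigma/\sqrt{32K}\}$ and $f(W)=\Psi(\gamma W_{11})$. Where $W_{11}\ge0$, the oracle returns $\gamma(16K\xi-1)e_1e_1^\top$ with $\xi\sim\text{Bernoulli}(1/(8K))$. Elsewhere it is exact. Its variance is at most $32K\gamma^2$, so Assumptions 1–4 hold.

While $W_{11}\ge0$, the GaLore subspace contains $e_1$, so periods on the complement do not move. In a low-rank period, all the $\xi$ vanish with probability at least $7/8$, and then $W_{11}$ rises by $\eta K$. Otherwise it falls by at most $\eta K$. A $\pm1$ walk from 0 with upward probability $7/8$ avoids $-1$ forever with probability $6/7$. By comparison with this walk, $W_{11}\ge0$ at all times with at least that probability, and the gradient norm is then always $\gamma$. ∎

### B.2 A Prior That Hides the Gradient

We begin by extrapolating binomial probabilities to success probability zero.

**Lemma 4 (Extrapolation).** *Let $1\le k\le M$ be integers and $0<\rho\le1/16$. Put*
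$$x_0=\frac{\rho}{6Mk},\qquad x_i=\frac{i^2}{6Mk}\ \ (1\le i\le k),\qquad p_i=\frac{x_i}{1+x_i}.$$
*There are nonzero $a_0,\dots,a_k$ with $1\le a_0\le2$ and $\sum_{i\ge1}|a_i|\le4\rho$ such that*
$$\sum_{i=0}^ka_i\,p_i^l(1-p_i)^{M-l}=\mathbf 1\{l=0\}\qquad(0\le l\le k).$$

*Proof.* Take $a_i=(1+x_i)^M\ell_i(0)$, where the $\ell_i$ are the Lagrange basis polynomials for the nodes $x_i$. The identity becomes $\sum_i\ell_i(0)x_i^l=\mathbf 1\{l=0\}$, which holds because interpolation is exact in degree at most $k$.

We have $a_0=(1+x_0)^M\prod_{i=1}^k(1-\rho/i^2)^{-1}\in[1,2]$. For $i\ge1$,
$$|\ell_i(0)|=\frac{\rho}{i^2-\rho}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}=\frac{2\rho}{i^2-\rho}\prod_{l=1}^i\Big(1-\frac{i}{k+l}\Big)\le\frac{2\rho\,e^{-i^2/(2k)}}{i^2-\rho}.$$
Since $(1+x_i)^M\le e^{i^2/(6k)}$, we obtain $\sum_{i\ge1}|a_i|\le2\rho\cdot\frac{16}{15}\cdot\frac{\pi^2}{6}\le4\rho$. ∎

In the next lemma, $g$ plays the role of a true gradient and $\nu$ is the law of what the optimizer sees. The mean of $\nu$ differs from $g$ only slightly on average, yet $M$ samples leave the posterior mean of $g$ at zero.

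**Lemma 5 (Zero posterior mean).** *Let $1\le k\le M$, $0<\theta\le1/16$ and $J=\lfloor\log_2\log_2(1/\theta)\rfloor-1$. There is a random pair $(g,\nu)$, where $g\in\mathbb R$ and $\nu$ is a finitely supported law with mean $\bar g$ and second moment $\varsigma^2$, such that:*

1. *$1/16\le\mathbb E|g|\le1$, $\ \mathbb E|g-\bar g|\le2\theta$, and $\mathbb E\varsigma\le50\sqrt{Mk}$.*
2. *$|g|\le B:=(12k^2)^J/\theta$.*
3. *If $X\sim\nu^{\otimes M}$ given $(g,\nu)$, then $\mathbb E[g\mid X]=0$ with probability at least $1-J2^{-k}$. When $k=M$, this holds almost surely.*

*Proof.* Put $r_j=\theta^{2^{j-J}}$, so that $1/16<r_0\le1/4$, $r_j=r_{j-1}^2$ and $r_J=\theta$. Round $j=1,\dots,J$ uses the numbers $a_i,p_i$ of Lemma 4 with $\rho=\rho_j:=r_{j-1}/4$. Define
$$B_0=1,\qquad B_j=3k^2B_{j-1}/\rho_j,\qquad b_j=2B_{j-1}/p_0,$$
where $p_0$ is that of round $j$. The $b_j$ are strictly increasing.

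**Construction.** We maintain a list of active pairs $(\gamma,\mu)$, each consisting of a signed weight and a law. Start with $(r_0/2,\delta_0)$ and $(-r_0/2,\delta_0)$. In round $j$, replace every active pair by the $k+1$ pairs
$$(\gamma a_i,\mu_i),\qquad\mu_i=(1-p_i)\mu+p_i\,\delta_{\operatorname{sign}(\gamma)b_j}.$$
Retire the pair with $i=0$, and assign it the value $g=\operatorname{mean}(\mu_0)$. The others stay active. After round $J$, retire every remaining pair $(\gamma,\mu)$ with $g=\operatorname{sign}(\gamma)B_J$.

By induction, the active weights after round $j$ have absolute sum at most $4\rho_jr_{j-1}=r_j$. Since $p_i/p_0\le k^2/\rho_j$, each active law has first absolute moment at most $B_{j-1}(1+2k^2/\rho_j)\le B_j$.

A pair retired in round $j$ has $p_0b_j=2B_{j-1}$. Its value $g$ therefore has the sign of its weight, and $B_{j-1}\le|g|\le3B_{j-1}$. So every retired pair has $\gamma/g>0$ and $|g|\ge1$. Give it probability $\gamma/g$. The retired weights have absolute sum between $r_0$ and $2\sum_jr_j<1$, so these probabilities sum to less than 1. Give the remaining probability to $(g,\nu)=(0,\delta_0)$.

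**Moments.** The expectation $\mathbb E|g|$ equals that absolute sum. Only the final group can have $g\ne\bar g$, and there $|g-\bar g|\le2|g|$. Hence $\mathbb E|g-\bar g|\le2r_J=2\theta$.

A pair retired in round $j$ has $\varsigma^2\le3B_{j-1}b_j\le6g^2/p_0$. The final group has $\varsigma^2\le B_Jb_J\le6g^2/p_0$, with $p_0$ from round $J$. Since $p_0\ge r_{j-1}/(48Mk)$ in round $j$,
$$\mathbb E\varsigma\le\sum_{j=1}^J3r_{j-1}\sqrt{288Mk/r_{j-1}}\le50\sqrt{Mk},$$
where we used $\sum_j\sqrt{r_{j-1}}<0.82$. Also $|g|\le B_J=(12k^2)^Jr_0/\theta\le B$.

**Cancellation.** Call $x\in\mathbb R^M$ *good* if, for each $j$, at most $k$ of its entries have absolute value $b_j$. Consider one replacement in round $j$, and let $l$ entries of a good $x$ equal $\operatorname{sign}(\gamma)b_j$. The law $\mu$ has no atom at this value. Hence $\mu_i^{\otimes M}(x)$ equals $p_i^l(1-p_i)^{M-l}$ times a factor independent of $i$, and Lemma 4 gives
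$$\sum_ia_i\,\mu_i^{\otimes M}(x)=\mu^{\otimes M}(x).$$
The sum of $\gamma\mu^{\otimes M}(x)$ over all active and retired pairs is thus invariant. It starts at 0 and ends at $\mathbb E[g\mathbf 1\{X=x\}]$.

Finally, every $\nu$ gives $\{\pm b_j\}$ mass at most $k/(6M)$. So $X$ fails to be good with probability at most
$$J\binom{M}{k+1}\Big(\frac{k}{6M}\Big)^{k+1}\le J(e/6)^{k+1}\le J2^{-k}.$$
When $k=M$, every $x$ is good. ∎

### B.3 Proof of Theorem 2

We may assume that $T$ exceeds a large absolute constant, by appending zero updates and adjusting $c$ and $C$. All $o(1)$ terms refer to $T\to\infty$ and are uniform in $K$ and the optimizer. We may also assume $m=n=T^5$. In a larger space, place the instance in the top left block, whose iterates again follow a $K$-memory rule.

Apply Lemma 5 with
$$M=2K-1,\qquad k=\min\{M,\lceil7\log_2T\rceil\},\qquad\theta=T^{-1/2}.$$
Then $B=T^{1/2+o(1)}$. Set
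$$\varepsilon=\min\Big\{\sqrt{L\Delta/5},\ \frac{\sigma}{2\cdot10^4\sqrt{Mk}}\Big\},\qquad\lambda=\frac\varepsilon m.$$

Draw independent pairs $(g_i,\nu_i)$, $1\le i\le m$, from the prior. Given these, draw independent $X_{t,i}\sim\nu_i$ for all integers $t$. Independently, draw standard Gaussian vectors $u,z_0,\dots,z_{T-1}\in\mathbb R^m$. Define
$$A=\operatorname{diag}(g_iu_i),\qquad\bar A=\operatorname{diag}(\bar g_iu_i),\qquad H_t=\operatorname{diag}\big(X_{t,i}(u_i+z_{t,i})\big).$$
Let $\widetilde W_0,\dots,\widetilde W_T$ be the iterates obtained by feeding $\lambda H_0,\dots,\lambda H_{T-1}$ to the optimizer.

**Lemma 6 (Near orthogonality).** *With probability $1-o(1)$, every $s\le T$ satisfies*
$$|\langle A,\widetilde W_s\rangle|\le5TB(\log T)^2\,\|\widetilde W_s\|_F.$$

*Proof.* Fix $s\ge1$, let $y$ be the diagonal of $\widetilde W_s$, and write $[a,b]=\sum_ig_ia_ib_i$. With $\zeta=u-\sum_{t<T}z_t$,
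$$\langle A,\widetilde W_s\rangle=[\zeta,y]+\sum_{t<T}[z_t,y].$$
The Gaussian vector $\zeta$ is uncorrelated with every $u+z_t$, so it is independent of $(g,y)$. Except with probability $\beta:=2e^{-(\log T)^2/2}$,
$$|[\zeta,y]|\le B\sqrt{T+1}\,(\log T)\|y\|_2.\tag{3}$$

Now fix $t$. Replace $z_t$ in turn by $T^3$ independent copies, keeping everything else fixed, and call the resulting diagonals $y^{(1)},\dots,y^{(T^3)}$. By exchangeability, except with probability $T^{-3}$, some $j$ has
$$\|y^{(j)}\|_2\le\|y\|_2.\tag{4}$$
For each $j$, the pair $(g,y^{(j)})$ is independent of $z_t$. So, except with probability $\beta$,
$$|[z_t,y^{(j)}]|\le B(\log T)\|y^{(j)}\|_2.\tag{5}$$

The memory restriction enters at this point. The difference $y-y^{(j)}$ involves only the updates $D_t,\dots,D_{t+K-1}$. It is therefore determined by the seed, the Gaussian vectors, and the $M$ vectors $X_{t'}$ with $|t'-t|<K$.

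Condition on these variables. The $g_i$ remain independent and bounded by $B$. By Lemma 5, they all have conditional mean zero, for every $t$, outside an event of probability at most $mJT^{-6}=o(1)$. Hoeffding's inequality then gives, except with further probability $\beta$,
$$|[z_t,y-y^{(j)}]|\le B(\log T)\,\|z_t\|_\infty\|y-y^{(j)}\|_2.\tag{6}$$

There are $T^2$ pairs $(s,t)$, and $\beta$ decays faster than any power of $T$. A union bound shows that, with probability $1-o(1)$, all these statements hold together with $\max_t\|z_t\|_\infty\le\log T$. Use the index $j$ from (4) in (5) and (6), noting that $\|y-y^{(j)}\|_2\le2\|y\|_2$. This gives $|[z_t,y]|\le3B(\log T)^2\|y\|_2$. Sum over $t$ and add (3). ∎

With these lemmas we can build the instance.

**The penalty.** Let $\ell=\lceil4\log T\rceil$ and $\Gamma=\theta\sqrt m/\ell=T^2/\ell$. Draw an independent standard Gaussian matrix $Y\in\mathbb R^{\ell\times m}$. For a fixed $W$ with $\|W\|_F=1$ and squared singular values $\chi_j$, Markov's inequality gives
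$$\Pr(\|YW\|_F\le1)\le e\,\mathbb Ee^{-\|YW\|_F^2}=e\prod_j(1+2\chi_j)^{-\ell/2}\le e\,3^{-\ell/2}=o(1/T).$$
Moreover $5TB(\log T)^2=T^{3/2+o(1)}\le\Gamma$. By Lemma 6, with probability $1-o(1)$,
$$\langle A,\widetilde W_s\rangle+\Gamma\|Y\widetilde W_s\|_F\ge0\qquad\text{for all }s\le T.\tag{7}$$

Let $S=\operatorname{diag}(\varsigma_i(|u_i|+1))$. Call the data $((g_i,\nu_i)_i,u,Y)$ *regular* if
$$\frac m{25}\le\|A\|_*\le m,\qquad\Gamma\|Y\|_*\le2\theta m,\qquad\|A-\bar A\|_*\le200\,\theta m,\qquad\operatorname{tr}S\le10^4m\sqrt{Mk}.$$
The first condition holds with probability $1-o(1)$ by Chebyshev's inequality, since $\mathbb E|g_iu_i|\in[0.049,0.8]$ and $B^2=o(m)$. So does the second, because with that probability every row of $Y$ has norm at most $2\sqrt m$. Each of the last two holds with probability at least $0.99$ by Markov's inequality.

**The objective.** For regular data, put $a=\Delta/(2\lambda\Gamma)$ and define
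$$h(W)=\sqrt{a^2+\|YW\|_F^2}-a,\qquad F(W)=\langle A,W\rangle+\Gamma h(W),\qquad f=\Psi(\lambda F).$$
The function $f$ is convex and $f(0)=0$. Along $W=-x\operatorname{sign}(A)$ we have $F\le-x(\|A\|_*-\Gamma\|Y\|_F)\to-\infty$ as $x\to\infty$. Hence $f^*=-\Delta$.

The gradient $\nabla h=Y^\top YW/\sqrt{a^2+\|YW\|_F^2}$ satisfies $\nabla h\nabla h^\top\preceq Y^\top Y$ and $\|\nabla h\|_*\le\|Y\|_F$. It is $(\|Y\|_F^2/a)$-Lipschitz from the operator norm to the nuclear norm. Consequently
$$m/30\le\|\nabla F(W)\|_*\le2m\qquad\text{for all }W,\tag{8}$$
and $f$ has smoothness constant at most
$$\frac{(2\varepsilon)^2}{\Delta}+\frac{\lambda\Gamma\|Y\|_F^2}{a}\le\frac{(4+8\theta^2)\varepsilon^2}{\Delta}\le L.$$

**The oracle.** Let $p=1/(50T)$. Where $\lambda F(W)<-\Delta/2$, the oracle is exact. Elsewhere $\nabla f=\lambda\nabla F$, and the oracle returns
$$G(W)=\lambda H+\frac{\lambda\xi}{p}Z(W),\qquad Z(W)=A-\bar A+\Gamma\nabla h(W).$$
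Here $H$ is a fresh copy of $H_0$ given the data, and $\xi\sim\text{Bernoulli}(p)$ is independent. Since $\mathbb EH=\bar A$, the oracle is unbiased. Its noise satisfies
$$\mathbb ENN^\top\preceq\lambda^2\Big(S^2+\frac{ZZ^\top}{p}\Big)\preceq\lambda^2\Big(S^2+\frac2p(A-\bar A)^2+\frac2p\Gamma^2Y^\top Y\Big)=:VV^\top.$$
The map $\operatorname{tr}\sqrt{\,\cdot\,}$ is subadditive on positive semidefinite matrices, and $\theta\sqrt{2/p}=10$. Therefore
$$\|V\|_*\le\varepsilon\big(10^4\sqrt{Mk}+2020\big)\le\sigma.$$
In the same way, $\operatorname{tr}\sqrt{\mathbb EN^\top N}\le\lambda(\operatorname{tr}S+\|Z\|_*/\sqrt p)\le\sigma$. All regular data thus give an instance satisfying Assumptions 1–4.

**The trajectory.** Let call $t$ use $H_t$ and $\xi_t$. With probability at least $0.96-o(1)\ge0.9$, the data are regular, (7) holds, and $\xi_0=\dots=\xi_{T-1}=0$. We can therefore fix regular data for which the last two events have joint conditional probability at least $0.9$.

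On these events, (7) gives $\lambda F(\widetilde W_s)\ge-\lambda\Gamma a=-\Delta/2$. By induction, the oracle returns $\lambda H_s$ at each step, so $W_s=\widetilde W_s$ for all $s\le T$. Hence $f(W_s)-f^*\ge\Delta/2$, and (8) gives $\|\nabla f(W_s)\|_*\ge\varepsilon/30$. Since $Mk\le CK\min\{K,\log T\}$, the theorem follows. ∎

## C Limitations

Theorem 1 needs Assumption 4. Under Assumption 3 alone, we do not know whether the floor $\sigma/\sqrt K$ can be improved, although Theorem 2 limits any improvement to a factor of order $\sqrt{\min\{K,\log T\}}$. We also do not know whether the $\log\log m$ gap can be removed.

The dimension $T^5$ is not optimized, and Definition 1 excludes weight decay and other rules that read the weights. Like the original analysis of GUM, ours treats a single weight matrix. GUM-X stores $k$ projected matrices per period and has a cost exponential in $k$. Its purpose is to locate the theoretical limit, and we have not tested it in training.
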